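# Classifying with Denoising Score Matching Raises the Bayes Error to a Power Set by the Noise Weighting

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion classifier returns the label whose denoiser has the smallest weighted denoising loss on the input. With exact scores and the likelihood weighting it is the Bayes rule, but other weightings are used in practice. We determine their worst-case error. Let $r$ be the ratio of the smallest weight to the largest. For $K$ classes with Bayes error $\varepsilon\to0$ and $0<r<1$, the worst-case error is $(1+o(1))(K-1)^{1-r}\varepsilon^r$. For $r=0$, the classifier can be as bad as guessing on almost separable classes. Only the likelihood weighting is Bayes consistent. The same exponent governs the effect of training error. In fixed dimension, the sharp exponent is instead the corresponding ratio for the running mean of the weight.

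## 1 Introduction

All data distributions in this paper are compactly supported on $\mathbb R^d$. At signal-to-noise ratio (SNR) $\gamma>0$, a diffusion model observes $Y_\gamma=\sqrt\gamma X+Z$, where $Z\sim\mathcal N(0,I)$. For $X\sim P$, we write $P^\gamma$ for the law of $Y_\gamma$ and set $P^\infty=P$. The exact denoiser is $D_P(y,\gamma)=\mathbb E_P[X\mid Y_\gamma=y]$, and the score of $P^\gamma$ is $\sqrt\gamma D_P-y$.

For a denoiser $D$, the denoising score matching (DSM) loss at a point $x$ and the explicit score matching (ESM) loss on an input distribution $\nu$ are

$$\ell_D(x,\gamma)=\mathbb E\|x-D(\sqrt\gamma x+Z,\gamma)\|^2,\qquad e_\gamma(\nu,D)=\mathbb E_{\nu^\gamma}\|D-D_\nu\|^2 .$$

**Theorem 1** (Vincent [1]; Verdú [2]). *For every bounded denoiser $D$, all $\nu,P$ and all $\Gamma\in(0,\infty]$,*

$$\mathbb E_\nu\,\ell_D(X,\gamma)=e_\gamma(\nu,D)+\underbrace{\frac{d-\mathbb E_{\nu^\gamma}\|\nabla\log\nu^\gamma\|^2}{\gamma}}_{m_\gamma(\nu)},\tag{1}$$

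$$\int_0^\Gamma e_\gamma(\nu,D_P)\,d\gamma=2\,\mathrm{KL}(\nu^\Gamma\|P^\Gamma).\tag{2}$$

Here $m_\gamma(\nu)\in[0,d/\gamma]$ is the minimum mean square error of $\nu$, and it is nonincreasing in $\gamma$.

Diffusion classifiers [3, 4, 5] optimize the DSM loss over the condition. Given $K\ge2$ equally likely classes with laws $P_c$ and denoisers $D_c=D_{P_c}$, they return

$$\hat c(x)\in\arg\min_c L_c(x),\qquad L_c(x)=\int_0^\infty w(\gamma)\,\ell_{D_c}(x,\gamma)\,d\gamma .\tag{3}$$

We assume that the weight $w\ge0$ is continuous almost everywhere, integrable on $(0,1)$, bounded on $[\gamma_0,\infty)$ for every $\gamma_0>0$, and not almost everywhere zero. The integrals in (3) can diverge for continuous data. We therefore let $L_c^T$ be the integral over $(0,T)$, and allow any Borel rule that satisfies $\liminf_{T\to\infty}(L_c^T-L_{\hat c}^T)\ge0$ for every $c$, almost surely under every class.

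For constant $w$, the loss gives the exact log-likelihood [6], so (3) is the Bayes rule. A monotone weight gives an evidence lower bound for noise-augmented data [7]. Chen et al. [5, 8] derive a closed form for the classifier with exact denoisers and prove robustness certificates. Score-based losses at a fixed noise level are also known to overlook mixing proportions [9]. These results do not bound the error of (3) in terms of the Bayes error for a nonconstant weight, and the weights in [3, 4] are chosen empirically. To our knowledge, it has remained open which weights are consistent and how much the others can lose.

We answer both questions. Our starting point is the observation of Xu [10] that the score norm term in (1) is no longer a constant once the input distribution varies. We vary the input on purpose, taking $\nu$ to be the distribution of the misclassified points.

## 2 Choosing the Label with Diffusion Loss Costs a Power of the Bayes Error

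Let $R_w=\frac1K\sum_cP_c(\hat c\ne c)$. Many weights ignore very high SNR, so we allow the benchmark to be noisy too. Fix $\Gamma\in(0,\infty]$ and let $R_*$ be the Bayes error for the laws $P_c^\Gamma$. The choice $\Gamma=\infty$ gives the usual Bayes error. Define

$$a=\operatorname*{ess\,inf}_{(0,\Gamma)}w,\qquad b=\operatorname*{ess\,sup}_{(0,\infty)}w,\qquad r=\frac ab,$$

with $r=0$ if $b=\infty$. Let $\mathcal R(\varepsilon)$ be the supremum of $R_w$ over all dimensions and all instances with $R_*\le\varepsilon$.

To see where $r$ comes from, take $\Gamma=\infty$. Let $A$ be a set on which label $c'$ beats label $c$, and put $\nu=P_c(\cdot\mid A)$. By (1), the average losses of the two labels contain the same term $m_\gamma(\nu)$. What remains are two nonnegative ESM losses, measured against the score of $\nu$. Their weights can be replaced by $a$ and $b$, and (2) gives

$$a\,\mathrm{KL}(\nu\|P_{c'})\le b\,\mathrm{KL}(\nu\|P_c),\qquad\text{hence}\qquad P_c(A)\le P_{c'}(A)^r .$$

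Bounding the probability of a set through the divergence of the conditioned law is a device of Marton [11]. Here it gives both the right exponent and the right constant.

**Theorem 2.** *The following hold, with asymptotics as $\varepsilon\to0$.*

1. *If $0<r<1$, then $\mathcal R(\varepsilon)=(1+o(1))(K-1)^{1-r}\varepsilon^r$.*
2. *If $r=0$, then $\mathcal R(\varepsilon)\ge1-1/K$ for every $\varepsilon>0$.*
3. *If $r=1$, then $\mathcal R(\varepsilon)=\varepsilon^{1+o(1)}$.*
4. *If $\Gamma=\infty$ and $r>0$, every instance satisfies $R_w\le R_*+(K-1)^{1-r}R_*^r$.*

For the lower bounds, we encode a sequence of tokens so that token $l$ becomes readable abruptly at a chosen SNR $\gamma_l$. The diffusion loss then becomes an autoregressive log-loss in which token $l$ has weight $w(\gamma_l)$. We put reliable evidence where the weight is small and unreliable evidence where it is large. The abrupt transition is the all-or-nothing phenomenon for orthogonal signals; see [12].

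## 3 Training Error is Also Raised to This Power

Now use arbitrary bounded Borel denoisers $\widehat D_c$ in (3). Write $\widehat R_w$ for the resulting error. The excess training loss is

$$\tau=\frac1K\sum_c\int_0^\infty w(\gamma)\,e_\gamma(P_c,\widehat D_c)\,d\gamma .$$

**Theorem 3.** *If $0<r<1$, then $\widehat R_w\le C_{K,r}(R_*+\tau/a)^r$. The exponent of $\tau$ cannot be improved, even when $R_*$ is arbitrarily small.*

The proof again changes the input distribution, this time by mixing a small amount of the misclassified data into the competing class.

## 4 In Fixed Dimension the Power is Set by the Running Mean of the Weight

Abrupt transitions of this kind need high dimension. In fixed dimension, the ESM loss is nearly decreasing in $\gamma$, so it cannot concentrate on a narrow band of noise levels. Take $\Gamma=\infty$, let $\mathcal R_d(\varepsilon)$ be the worst-case error in dimension $d$, and define

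$$\bar w(\gamma)=\frac1\gamma\int_0^\gamma w,\qquad \bar r=\frac{\inf\bar w}{\sup\bar w}.$$

**Theorem 4.** *Suppose that $w$ has finite limits at $0$ and $\infty$. For every $d\ge1$, we have $\mathcal R_d(\varepsilon)=\varepsilon^{\bar r+o(1)}$.*

For example, let $w=0$ on $[1,2]$ and $w=1$ elsewhere. The worst-case error is $\varepsilon^{1/2+o(1)}$ in each fixed dimension, but its supremum over dimensions is at least $1-1/K$.

**Corollary 1.** *In any dimension, the classifier (3) attains the Bayes error on every instance if and only if $w$ is constant almost everywhere. This does not require limits at $0$ or $\infty$.*

## 5 Discussion: Weightings That are Affected

Our $w$ is the weighting function of Kingma and Gao [7], written in terms of SNR instead of log-SNR. We take the formulas below from their paper.

**Noise Prediction:** The cosine schedule has $w=2\sqrt\gamma/(1+\gamma)$, so $r=0$ for every $\Gamma$. The same holds for any continuous-time schedule whose lowest SNR is positive. Exact scores and nearly separable classes then give no guarantee better than chance.

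**Velocity Prediction and Flow Matching:** The standard versions have $w\propto\gamma^{-1/2}$. This weight is monotone but unbounded, so again $r=0$. Monotonicity is therefore not sufficient for a guarantee. It is not necessary either, since every weight with values in $[1,2]$ has $r\ge1/2$.

**Sigmoid Weighting:** For $w=1/(1+\gamma/\gamma_0)$, the sharp exponent relative to the Bayes error at SNR $\Gamma<\infty$ is $\gamma_0/(\gamma_0+\Gamma)$.

**Scope:** These are worst-case results for the expected, continuous-time loss. They do not cover Monte Carlo error or finite sums over timesteps. They also do not conflict with the empirical success of tuned weights on particular datasets and imperfect models [3, 4].

## Appendix A: Proof of Main Results

Write $k=K-1$, and let $h$ be the binary entropy. For any event $G$, data processing gives

$$\mathrm{KL}(\mu\|Q)\ge\mu(G)\log\frac1{Q(G)}-h(\mu(G)).\tag{4}$$

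Let $G_1,\dots,G_K$ be the decision regions of a Bayes rule at level $\Gamma$, and put $q_{cc'}=P_{c'}^\Gamma(G_c)$. Then $\sum_{c\ne c'}q_{cc'}=KR_*$ and $1-P_c^\Gamma(G_c)\le KR_*$. By concavity,

$$\frac1K\sum_{c\ne c'}q_{cc'}^\rho\le k^{1-\rho}R_*^\rho\qquad(0<\rho\le1).\tag{5}$$

### A.1 Using the misclassified points as input

Let $c\ne c'$ and $A\subset\{\hat c=c'\}$, with $P_c(A)>0$. For $\eta>0$, the sets

$$A_n=\{x\in A:\ L_c^T(x)-L_{c'}^T(x)\ge-\eta\ \text{ for all }T\ge n\}$$

increase to $A$ up to a null set. For large $n$, put $p_n=P_c(A_n)$ and $\nu=P_c(\cdot\mid A_n)$. Then $\mathrm{KL}(\nu\|P_c)=\log(1/p_n)$, and $\nu^\gamma\le P_c^\gamma/p_n$ for all $\gamma$.

Average the inequality defining $A_n$ over $\nu$. Apply (1), cancel the finite term $\int_0^Tw\,m_\gamma(\nu)\,d\gamma$, and let $T\to\infty$. This gives

$$\int_0^\infty w\,e_\gamma(\nu,D_{c'})\,d\gamma\le\int_0^\infty w\,e_\gamma(\nu,D_c)\,d\gamma+\eta.\tag{6}$$

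The derivation of (6) also applies to learned denoisers.

**Lemma 1.** *Suppose that $r>0$ and the denoisers are exact. Put $p=P_c(A)$.*

*(i) If $\Gamma=\infty$, then $p\le P_{c'}(A)^r$.*

*(ii) If $\theta=(1-P_c^\Gamma(G_c))/p<1/2$, then*

$$r\Big[(1-\theta)\log\frac1{q_{cc'}}-h(\theta)\Big]\le\log\frac1p .$$

*Proof.* Since $e_\gamma\ge0$, equations (6) and (2) imply

$$2a\,\mathrm{KL}(\nu^\Gamma\|P_{c'}^\Gamma)\le2b\log(1/p_n)+\eta .$$

For (i), apply (4) with $G=A$, which has $\nu(A)=1$. For (ii), apply (4) with $G=G_c$ and use $1-\nu^\Gamma(G_c)\le\theta p/p_n$, which is below $1/2$ for large $n$. In both cases, let $n\to\infty$ and then $\eta\to0$. ∎

### A.2 Realizing an autoregressive loss

Fix continuity points $\gamma_1<\dots<\gamma_N$ of $w$. Let $v_{l,i,s}$, for $l\in[N]$, $i\in[K]$ and $s\in[M]$, be an orthonormal basis of $\mathbb R^{NKM}$. For a token sequence $j\in[K]^N$, let $\nu_j$ be the law of

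$$\sum_{l=1}^N\sqrt{\frac{2\log M}{\gamma_l}}\;v_{l,j_l,s_l},$$

where $s_1,\dots,s_N$ are independent and uniform on $[M]$. For a probability distribution $\pi$ on $[K]^N$, put $P_\pi=\sum_j\pi(j)\nu_j$.

**Lemma 2.** *Suppose that $\pi(j)>0$. As $M\to\infty$, for every $x\in\operatorname{supp}\nu_j$,*

$$\int_0^\infty w\,\ell_{D_{P_\pi}}(x,\gamma)\,d\gamma=\Lambda_M+2\sum_{l=1}^Nw(\gamma_l)\log\frac1{\pi(j_l\mid j_1,\dots,j_{l-1})}+o(1).$$

*The left side is constant on $\operatorname{supp}\nu_j$, and $\Lambda_M$ is finite and independent of $\pi$. Moreover, if $\gamma>\gamma_l$, then $j_l$ can be recovered from $Y_\gamma$ with error probability tending to zero.*

*Proof.* **Reduction to ESM.** Permutations of $s$ within each block $(l,i)$ preserve $P_\pi$ and act transitively on $\operatorname{supp}\nu_j$. The loss is therefore constant on this support. By (1),

$$\ell_{D_{P_\pi}}(x,\gamma)=m_\gamma(\nu_j)+e(\gamma),\qquad e(\gamma):=e_\gamma(\nu_j,D_{P_\pi}).$$

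Set $\Lambda_M=\int w\,m_\gamma(\nu_j)\,d\gamma$. This is finite because the loss at $x$ is bounded in $\gamma$ and, by (2) with $\nu=\delta_x$, integrable. It remains to find the limit of $\int we$.

**Likelihood ratios.** Fix $\gamma\notin\{\gamma_1,\dots,\gamma_N\}$ and put $\beta_l=\sqrt{2(\gamma/\gamma_l)\log M}$. The density of $\nu_j^\gamma$ with respect to $\mathcal N(0,I)$ is $\prod_lS_{l,j_l}$, where

$$S_{l,i}(y)=\frac1M\sum_{s=1}^M\exp(\beta_ly_{l,i,s}-\beta_l^2/2).$$

Work under $\nu_j^\gamma$ and condition on $s_1,\dots,s_N$. The coordinate $(l,j_l,s_l)$ contributes $M^{\gamma/\gamma_l-1}e^{\beta_l\xi}$ to $S_{l,j_l}$, where $\xi\sim\mathcal N(0,1)$. All other exponentials are independent lognormal variables of mean one.

If $\gamma<\gamma_l$, this contribution tends to zero in probability. Choose $1<\alpha<\min(2,\gamma_l/\gamma)$. The inequality $\mathbb E|\sum U_s|^\alpha\le2\sum\mathbb E|U_s|^\alpha$ for independent centered variables [13] bounds the centered $\alpha$th moment of the rest of $S_{l,i}$ by

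$$CM^{1-\alpha}e^{\alpha(\alpha-1)\beta_l^2/2}=CM^{(\alpha-1)(\alpha\gamma/\gamma_l-1)}\longrightarrow0 .$$

Hence $S_{l,i}\to1$ in probability for every $i$.

If $\gamma>\gamma_l$, then $S_{l,j_l}\to\infty$ in probability, while every other $S_{l,i}$ has mean one. Thus $S_{l,i}/S_{l,j_l}\to\mathbf 1\{i=j_l\}$, and maximizing $S_{l,i}$ over $i$ recovers $j_l$.

Consequently, if exactly $l$ thresholds lie below $\gamma$, then in probability

$$\frac{dP_\pi^\gamma}{d\nu_j^\gamma}=\sum_{i\in[K]^N}\pi(i)\prod_{l'=1}^N\frac{S_{l',i_{l'}}}{S_{l',j_{l'}}}\longrightarrow\pi(j_1,\dots,j_l),$$

where the limit is $1$ for $l=0$. This ratio is at least $\pi(j)$ and has mean one, so its logarithm is uniformly integrable. By (2),

$$\int_0^\gamma e\longrightarrow2\log\frac1{\pi(j_1,\dots,j_l)},\qquad\int_0^\infty e=2\log\frac1{\pi(j)}.$$

The measures $e(\gamma)\,d\gamma$ therefore converge weakly, with no loss of mass, to

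$$\sum_l2\log\frac1{\pi(j_l\mid j_1,\dots,j_{l-1})}\;\delta_{\gamma_l}.$$

On $[\gamma_1/4,\infty)$, the weight is bounded and is continuous at these atoms. This gives the claimed limit for that part of $\int we$.

**Small SNR.** It suffices to show that $e\to0$ uniformly on $(0,\gamma_1/4]$. Let $\mu$ be either $\nu_j$ or $P_\pi$. The quantity

$$e_\gamma(\mu,D_{\delta_0})=\mathbb E_{\mu^\gamma}\|D_\mu\|^2=\mathbb E_\mu\|X\|^2-m_\gamma(\mu)$$

is nondecreasing in $\gamma$. At $\gamma=\gamma_1/3$, the second moment of $S_{l,i}$ under $\mathcal N(0,I)$ is at most $1+e^{\beta_l^2}/M\le1+M^{-1/3}$. Equation (2), convexity of KL and the bound $\mathrm{KL}\le\log(1+\chi^2)$ give

$$\int_0^{\gamma_1/3}\mathbb E_{\mu^\gamma}\|D_\mu\|^2\,d\gamma\le2NM^{-1/3}.$$

By monotonicity, the integrand tends to zero uniformly on $(0,\gamma_1/4]$. Finally, $\nu_j\le P_\pi/\pi(j)$, so

$$e(\gamma)\le2\,\mathbb E_{\nu_j^\gamma}\|D_{\nu_j}\|^2+\frac2{\pi(j)}\mathbb E_{P_\pi^\gamma}\|D_{P_\pi}\|^2 .$$

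Both terms tend to zero uniformly on that interval. ∎

### A.3 Proof of Theorem 2

**Upper bounds.** For part 4, put $A_{cc'}=G_c\cap\{\hat c=c'\}$. Then

$$R_w-R_*=\frac1K\sum_{c\ne c'}\big(P_c(A_{cc'})-P_{c'}(A_{cc'})\big).\tag{7}$$

Lemma 1(i) gives $P_c(A_{cc'})\le q_{cc'}^r$, and (5) proves the claim.

For part 1, suppose that $R_*\le\varepsilon$, fix $\rho\in(r,1)$, and put $p=P_c(\hat c=c')$. If $p>\varepsilon^\rho$ and $\varepsilon$ is small, Lemma 1(ii) applies with $\theta\le K\varepsilon^{1-\rho}$. Both $h(\theta)$ and $\theta\log(1/p)$ tend to zero uniformly over instances, so

$$r\log\frac1{q_{cc'}}\le\frac{\log(1/p)+h(\theta)}{1-\theta}=\log\frac1p+o(1).$$

Thus $p\le(1+o(1))q_{cc'}^r+\varepsilon^\rho$ in all cases. Summing and using (5) gives $R_w\le(1+o(1))k^{1-r}\varepsilon^r$.

If $r=1$, Lemma 1(ii) also holds with any smaller positive value in place of $r$. The same argument then proves the upper bound in part 3.

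**Lower bounds.** For part 3, take $K$ widely separated points with symmetric label noise just below $\varepsilon$. Every classifier has error at least this noise level, and $R_*\le\varepsilon$ once the separation is large enough.

Now let $r<\rho<1$. Choose continuity points $\gamma_a<\Gamma$ and $\gamma_b$ whose weights $w_a,w_b$ satisfy $w_a<\rho w_b$. Fix $0<\varepsilon'<\min(\varepsilon,1)$ and set

$$u=\frac{\varepsilon'}k,\qquad t=\frac{(1-ku)u^\rho}{1+ku^\rho}.$$

These choices give

$$k(t+u)\le1,\qquad t\le(1-ku)u^\rho,\qquad t\le(1-kt)u^\rho.\tag{8}$$

Class $c$ emits a pair of tokens with law

$$\pi_c(c,c')=t,\qquad\pi_c(c',c)=u\quad(c'\ne c),\qquad\pi_c(c,c)=1-k(t+u).$$

Encode the left token with threshold $\gamma_a$ and the right token with threshold $\gamma_b$, as in Section A.2. The left token differs from the class with probability $\varepsilon'$ and is recoverable at level $\Gamma$. Hence $R_*\le\varepsilon$ for large $M$.

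Consider an input with tokens $(c,c')$, where $c'\ne c$. It has positive probability under both classes, so Lemma 2 applies to both. If $\gamma_a<\gamma_b$, the left token is read first, and

$$\tfrac12(L_c-L_{c'})\longrightarrow w_a\log\frac1{1-ku}+w_b\log\frac{1-ku}t-w_a\log\frac1u .$$

If $\gamma_b<\gamma_a$, the right token is read first, and

$$\tfrac12(L_c-L_{c'})\longrightarrow w_b\log\frac{1-kt}t-w_a\log\frac{1-kt}u .$$

By (8), each limit is at least $(\rho w_b-w_a)\log(1/u)>0$. For large $M$, no such input receives label $c$. Therefore

$$\mathcal R(\varepsilon)\ge kt=(1-\varepsilon')\frac B{1+B},\qquad B=k^{1-\rho}(\varepsilon')^\rho.\tag{9}$$

Let $\rho\downarrow r$. If $r>0$, let $\varepsilon'\uparrow\varepsilon$ to obtain the lower bound in part 1. If $r=0$, then $B\to k$, and letting $\varepsilon'\downarrow0$ afterwards gives part 2. ∎

### A.4 Proof of Theorem 3

Constants $C$ in this proof depend only on $r$. Take any $u>K(R_*+\tau/a)$. We may assume $u<1/2$, since the bound is otherwise trivial.

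Apply the construction of Section A.1 to the learned classifier, with $A=\{\hat c=c'\}$ and $\eta=b$. Write $p=p_n$. We show that $p\le Cu^r$, so we may assume $p\ge u^r$.

**The correct label.** We have $\nu^\gamma\le P_c^\gamma/p$, and the excess training loss of each class is at most $K\tau\le au$. Minkowski's inequality and (2) give

$$\int_0^\infty w\,e_\gamma(\nu,\widehat D_c)\,d\gamma\le\Big(\sqrt{2b\log(1/p)}+\sqrt{au/p}\Big)^2\le2b\log\frac1p+Cb.\tag{10}$$

The last step uses $u/p\le u^{1-r}$ and $\log(1/p)\le\log(1/u)$.

**The competing label.** Let $\mu=(1-u)P_{c'}+u\nu$. The DSM loss is linear in the input distribution, and $D_\mu$ minimizes it for $\mu$. Compare $\widehat D_{c'}$ with $D_\mu$ and apply (1) to the two components. This gives

$$(1-u)\,e_\gamma(P_{c'},\widehat D_{c'})+u\,e_\gamma(\nu,\widehat D_{c'})\ge u\,e_\gamma(\nu,D_\mu).$$

Integrate over $(0,\Gamma)$. The integral of the first term is at most $K\tau/a\le u$, so

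$$\int_0^\Gamma e_\gamma(\nu,\widehat D_{c'})\,d\gamma\ge2\,\mathrm{KL}(\nu^\Gamma\|\mu^\Gamma)-1.$$

We also have $\nu^\Gamma(G_c)\ge1-u^{1-r}$ and $\mu^\Gamma(G_c)\le2u$. By (4), the divergence is at least $\log(1/u)-C$. Hence

$$\int_0^\infty w\,e_\gamma(\nu,\widehat D_{c'})\,d\gamma\ge2a\log\frac1u-Ca.\tag{11}$$

Combining (6), (10) and (11) gives $p\le Cu^r$. Let $n\to\infty$, sum over pairs, and let $u\downarrow K(R_*+\tau/a)$.

**Sharpness.** Use the exact denoisers of the example in Section A.3 as the learned denoisers. As the true law of class $c$, use $P_{\pi_c}$ conditioned on the left token being $c$. Its Bayes error tends to zero as $M\to\infty$. By (2), $\tau\le2b\log\frac1{1-\varepsilon'}=O(\varepsilon')$. The classification error is still at least $kt$, which by (9) has order $(\varepsilon')^\rho$ for any $\rho\in(r,1)$. ∎

### A.5 Proof of Theorem 4 and Corollary 1

**Lemma 3.** *For all $\nu,P$ and $\gamma'\ge\gamma>0$,*

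$$\sqrt{e_{\gamma'}(\nu,D_P)}\le\sqrt{e_\gamma(\nu,D_P)}+\tfrac52\sqrt{d/\gamma}.$$

*Proof.* Assume $\gamma'>\gamma$, and draw $X\sim\nu$ and $Z$. Let $\langle\cdot\rangle_\gamma$ denote expectation over $X'$ under the posterior of $P$ at the observation $\sqrt\gamma X+Z$. With $U=X'-X$, this posterior has density proportional to $\exp(-\gamma\|U\|^2/2+\sqrt\gamma\,U\cdot Z)$ with respect to $P$. Define

$$F(\gamma)=\mathbb E\|\langle U\rangle_\gamma\|^2,\qquad H(\gamma)=\mathbb E\langle\|U\|^2\rangle_\gamma .$$

The trace of the posterior covariance is $\operatorname{div}D_P/\sqrt\gamma$. Gaussian integration by parts gives

$$H-F=\gamma^{-1/2}\,\mathbb E[Z\cdot\langle U\rangle_\gamma]\le\sqrt{dF/\gamma},$$

so $\sqrt F\le\sqrt H\le\sqrt F+\frac12\sqrt{d/\gamma}$.

Put $\zeta=Z/(\sqrt\gamma+\sqrt{\gamma'})$. The posterior at $\gamma'$ is the posterior at $\gamma$ reweighted by $\exp(-\frac{\gamma'-\gamma}2\|U-\zeta\|^2)$. Reweighting by a decreasing function of a variable cannot increase its mean, so

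$$\langle\|U-\zeta\|^2\rangle_{\gamma'}\le\langle\|U-\zeta\|^2\rangle_\gamma .$$

Since $\mathbb E\|\zeta\|^2\le d/(4\gamma)$, Minkowski's inequality yields $\sqrt{H(\gamma')}\le\sqrt{H(\gamma)}+\sqrt{d/\gamma}$.

Finally, (1) gives $\sqrt{e_\gamma}\le\sqrt{F(\gamma)}\le\sqrt{e_\gamma}+\sqrt{d/\gamma}$. Combining the three estimates proves the lemma. ∎

**Upper bound in Theorem 4.** Write $\bar a=\inf\bar w$ and $\bar b=\sup\bar w$. There is nothing to prove if $\bar a=0$. Otherwise, fix $0<\kappa<\bar a/2$, and let $\varphi$ be either $w-\bar a+\kappa$ or $\bar b+\kappa-w$.

The function $\varphi$ is bounded and satisfies $\int_0^\gamma\varphi\ge\kappa\gamma$. The limits of $w$ at $0$ and $\infty$ are also limits of $\bar w$, so $\varphi\ge0$ outside some interval $[\gamma_-,\gamma_+]\subset(0,\infty)$. Choose $\gamma_0\in(0,\gamma_-)$ with $\|\varphi\|_\infty\gamma_0\le\kappa\gamma_-$. Then $\int_{\gamma_0}^\gamma\varphi\ge0$ for all $\gamma\ge\gamma_0$.

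For any $\nu,P$, put $e(\gamma)=e_\gamma(\nu,D_P)$ and $g(\gamma)=\sup_{[\gamma,\gamma_+]}e$. The function $g$ is nonnegative and nonincreasing, so integrating over its level sets gives $\int_{\gamma_0}^{\gamma_+}\varphi g\ge0$. By Lemma 3 and Young's inequality,

$$0\le g-e\le\frac\kappa{\|\varphi\|_\infty}\,e+\frac{Cd}\gamma,$$

where constants now depend on $w$ and $\kappa$. Hence, for $T\ge\gamma_+$,

$$\int_0^T\varphi e\ge\int_{\gamma_0}^{\gamma_+}\varphi e\ge-\kappa\int_0^Te-Cd .$$

Use both choices of $\varphi$, let $T\to\infty$, and apply (2):

$$2(\bar a-2\kappa)\,\mathrm{KL}(\nu\|P)-Cd\le\int_0^\infty we\le2(\bar b+2\kappa)\,\mathrm{KL}(\nu\|P)+Cd .$$

Insert these bounds into (6) and argue as in Lemma 1(i). With $\rho=(\bar a-2\kappa)/(\bar b+2\kappa)$, we obtain $P_c(A)\le e^{Cd}P_{c'}(A)^\rho$. Equations (7) and (5) give

$$R_w\le R_*+e^{Cd}k^{1-\rho}R_*^\rho .$$

As $\kappa\downarrow0$, the exponent $\rho$ increases to $\bar r$.

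**Lower bound in Theorem 4.** This part uses only the standing assumptions on $w$. It suffices to work on a line in $\mathbb R^d$. Fix $\gamma_*>0$, and consider

$$P=p\,\delta_0+(1-p)\,\delta_\Delta,\qquad\Delta^2=\frac{2\log(1/p)}{\gamma_*}.$$

At input $0$, the posterior odds of $\Delta$ are $\frac{1-p}p\exp(\sqrt\gamma\Delta Z-\gamma\Delta^2/2)$. As $p\to0$, they tend in probability to infinity for $\gamma<\gamma_*$ and to zero for $\gamma>\gamma_*$. Thus $\ell_{D_P}(0,\gamma)/\Delta^2\to\mathbf 1\{\gamma<\gamma_*\}$ for $\gamma\ne\gamma_*$.

The squared posterior probability is at most both $1$ and the square root of the odds. Therefore

$$\ell_{D_P}(0,\gamma)/\Delta^2\le\min\{1,\,e^{-\Delta^2(\gamma-2\gamma_*)/8}\}.$$

Dominated convergence gives

$$\int_0^\infty w\,\ell_{D_P}(0,\gamma)\,d\gamma=(2\bar w(\gamma_*)+o(1))\log\frac1p.\tag{12}$$

Suppose that $\bar r<\rho<1$, and choose $\gamma_a,\gamma_b$ with $\bar w(\gamma_a)<\rho\,\bar w(\gamma_b)$. Put $q=K\varepsilon$, and define the classes as follows.

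- Class 1 is the law above with $p=q^\rho$, $\gamma_*=\gamma_b$ and $\Delta>0$.
- Class 2 is the law above with $p=q$, $\gamma_*=\gamma_a$ and $\Delta<0$.
- Any further classes are point masses at other, distinct points.

The classes overlap only at $0$, so $R_*=q/K=\varepsilon$. By (12), $L_2(0)<L_1(0)$ for all small $\varepsilon$. Hence

$$R_w\ge(K\varepsilon)^\rho/K>R_*.\tag{13}$$

Letting $\rho\downarrow\bar r$ gives the required exponent. If $\bar r=1$, the lower bound follows from $R_w\ge R_*$. ∎

**Proof of Corollary 1.** If $w$ is constant almost everywhere, Lemma 1(i) holds with $r=1$. Every term in (7) is then nonpositive, so $R_w=R_*$. Otherwise $\bar w$ is not constant, so $\bar r<1$, and (13) gives an instance with $R_w>R_*$. ∎
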